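# Where the Triple Jump Lands: Exact Convergence Rates of Targeted Extrapolation for the EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Triple jump methods accelerate the Expectation-Maximization (EM) algorithm by extrapolating with a ratio γ of successive step lengths, which is meant to estimate the largest eigenvalue of the Jacobian. Their existing analysis holds γ fixed, although every jump changes the next ratio. This paper determines the outcome of this feedback when lengths are measured in the complete-data information norm. The ratio does converge, but its limit is the best constant extrapolation parameter for the unknown spectrum, rather than the largest eigenvalue. The result holds in every dimension, for nonlinear mappings, and for all starts outside a set of density zero at the optimum. It gives the exact local rates of TJEM and TJpEM, the sharp stability limit 3/2 for the learning rate, and the worst-case optimal learning rate 4 − 2√2. We also prove that TJ²aEM is locally stable without backtracking. For linear mappings, we show that its dynamic learning rates keep the convergence linear unless eigenvalues cross in modulus, and that a crossing can make it superlinear.

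**Key words:** Expectation-Maximization (EM), Aitken Acceleration, Triple-Jump Acceleration, Eigenvalue Estimation, Rate of Convergence

## 1 Introduction

Near a local optimum, the EM algorithm converges at a linear rate given by the largest eigenvalue $\lambda_{max}$ of its Jacobian (Dempster et al., 1977). If this eigenvalue is known, the slowest component of the error can be removed by lengthening one step by the factor $1/(1-\lambda_{max})$. The device goes back to Lyusternik (1947). The dominant eigenvalue method (Orbach and Crowe, 1971) applies it repeatedly and estimates $\lambda_{max}$ by the ratio $\gamma$ of two successive step lengths.

Huang, Yang and Hsu (2007) built a family of EM accelerators on this ratio. Their baseline, *TJEM*, jumps after every two EM steps. *TJpEM* uses steps with a learning rate $\eta$, and *TJ²pEM* extrapolates across both steps. *TJ²aEM* also rotates $\eta$. They compare these methods through the spectral radii obtained for a given value of $\gamma$.

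However, $\gamma$ is not given. Each jump suppresses the component that the next ratio is supposed to measure and amplifies others. We therefore ask what $\gamma$ estimates while the algorithm is running, and what rate of convergence results.

The closest earlier work concerns gradient methods for quadratic functions. Akaike (1959) and Forsythe (1968) showed that steepest descent settles into a zigzag. Dai and Yang (2006) proved that the step size $\|g\|/\|Ag\|$ converges to the best constant step size when $A$ is positive definite. Wang et al. (2026) gave another rule with that limit. The directions in the Dai–Yang method obey the recursion studied here in the special case of a linear mapping with positive eigenvalues, no clipping, and no plain steps between extrapolations. Our proof follows the plan of Akaike, Forsythe, Dai and Yang, which is to find a monotone quantity and examine the case of equality. For Anderson acceleration with symmetric Jacobians, worst-case factors and upper bounds are known (Garner et al., 2023; Krzysik et al., 2023; He, 2025). Liu (2026) analyzes periodic extrapolation with coefficients fixed in advance. We know of no result that identifies the limit of the triple jump ratio.

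This paper shows that the triple jump tunes itself: $\gamma$ converges to the value that minimizes the spectral radius of a whole cycle. The only qualification is that it cannot settle below the modulus of the most negative eigenvalue. We allow any number of plain steps between jumps, negative eigenvalues, clipping of $\gamma$, and mappings that are merely differentiable at the optimum.

Section 2 fixes the setting and Section 3 gives the main result. Section 4 derives sharp bounds on the learning rate and exact speedups. Section 5 treats TJ²aEM, and Section 6 works out two examples. Conclusions follow in Section 7, and all proofs are collected in Section 9.

## 2 Accelerating EM by Triple Jumps

This section describes the algorithms and their behavior when the ratio is replaced by a constant.

### 2.1 Parameterized EM and the Information Norm

Let $M$ be defined near a fixed point $\theta^*\in\mathbb R^n$. We write $e=\theta-\theta^*$.

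**Assumption 1** *$M$ is differentiable at $\theta^*$. Its Jacobian $J$ has eigenvalues in $[0,1)$ and is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ in which step lengths are measured.*

For EM at a regular local maximum, $J=I_c^{-1}I_m$, where $I_c$ and $I_m$ are the complete-data and missing information matrices (Dempster et al., 1977). Hence Assumption 1 holds with $\langle x,y\rangle=x^TI_cy$, and the log-likelihood satisfies

$$L(\theta^*)-L(\theta^*+e)=\tfrac12\langle e,(I-J)e\rangle+o(\|e\|^2).\tag{1}$$

One may instead evaluate a continuous $I_c$ at the current estimate. This changes ratios by a factor $1+o(1)$, which our local proofs allow. Section 6.2 shows that some condition on the norm is necessary.

The parameterized EM (pEM) mapping is $M_\eta(\theta)=\theta+\eta(M(\theta)-\theta)$, with $0<\eta<2$. Its Jacobian $K=I-\eta(I-J)$ has eigenvalues $\nu=1-\eta(1-\lambda)\in(-1,1)$. Let $\Sigma$ be the set of nonzero eigenvalues of $K$, let $\nu_1=\max\Sigma$, and let

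$$\mu=\max\{0,\ \eta(1-\lambda_{min})-1\}.$$

Thus $-\mu$ is the most negative eigenvalue, if there is one. By the *linear model* we mean the case $M(\theta^*+e)=\theta^*+Je$.

### 2.2 The Triple Jump Cycle

Fix $m\ge2$. A cycle applies $M_\eta$ to the current estimate $m$ times. Let $\theta_a,\theta_b,\theta_c$ be the last three points, so that $\theta_a$ is the current estimate when $m=2$. The next estimate is

$$\theta_d=\theta_b+\frac{\theta_c-\theta_b}{1-\gamma},\qquad \gamma=\min\Big\{\kappa,\ \frac{\|\theta_c-\theta_b\|}{\|\theta_b-\theta_a\|}\Big\},\tag{2}$$

with $0/0=0$. The case $m=2$ is TJpEM, and $m=2$, $\eta=1$ is TJEM. Huang et al. (2007) clip at $\kappa=0.95$. They also skip jumps with small $\gamma$, a rule that we omit, and reject jumps that lower the likelihood, which we discuss in Section 4.1.

In Sections 2 to 4 we assume that $\mu<\kappa<1$. To avoid degenerate cases, we also assume that $\kappa\notin\Sigma$ and that $\Sigma$ contains two numbers of different modulus. The error and the ratio in cycle $k$ are denoted by $e_k$ and $\gamma_k$.

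### 2.3 Convergence Properties with a Frozen Ratio

If $\gamma$ is replaced by a constant $g$, the Jacobian of the cycle is $P_g(K)$ and its spectral radius is $R(g)$, where

$$P_g(\nu)=\nu^{m-1}\,\frac{\nu-g}{1-g},\qquad R(g)=\max_{\nu\in\Sigma}|P_g(\nu)|.$$

For a nonempty set $S\subseteq\Sigma$, define $R_S$ and $\mu_S$ in the same way using only the eigenvalues in $S$. We also need the auxiliary function

$$h_S(g)=\max_{\nu\in S}\frac{|\nu|^{m-1}|\nu-g|}{\sqrt g}.$$

**Lemma 1.** *The function $h_S$ has a unique minimizer $\gamma_S$ on $(0,\kappa]$, which is also the unique minimizer of $R_S$ on $[\mu_S,\kappa]$. If $\nu_1>\mu$, then $\gamma_\Sigma$ is the point of $[\mu,\kappa]$ nearest to*

$$\hat g=\min_{\nu\in\Sigma\setminus\{\nu_1\}}\frac{\nu_1^m+|\nu|^{m-1}\nu}{\nu_1^{m-1}+|\nu|^{m-1}}.\tag{3}$$

We call $\gamma^*=\gamma_\Sigma$ the *best frozen ratio* and put $\rho^*=R(\gamma^*)$. Choosing this ratio in advance would require knowledge of the spectrum.

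## 3 TJEM and TJpEM: Limit of the Eigenvalue Estimate

In this section we show that the algorithm finds $\gamma^*$ by itself.

### 3.1 A Monotone Quantity

In the linear model a cycle is the mapping $\Phi(e)=P_{\gamma(e)}(K)e$, where

$$\gamma(e)=\min\{\kappa,\ \|Ku\|/\|u\|\},\qquad u=K^{m-2}(K-I)e.$$

After one cycle the error lies in the range $E$ of $K$, on which $K$ is invertible. For $0\ne e\in E$, put $y=K^{-1}(K-I)e$ and $T_g=K^{m-1}(K-gI)$, and define

$$V(e)=\min_{0<g\le\kappa}\frac{\|T_gy\|}{\sqrt g\,\|y\|}.\tag{4}$$

The clipped ratio solves this minimization, and each change in the ratio forces $V$ to grow.

**Lemma 2.** *The minimum in Equation (4) is attained only at $g=\gamma(e)$. If $\Phi(e)\neq0$, $a=\gamma(e)$ and $b=\gamma(\Phi(e))$, then*

$$V(\Phi(e))\ \ge\ \frac{a+b}{2\sqrt{ab}}\,V(e)\ \ge\ V(e)>0.$$

*If moreover $V(\Phi(e))=V(e)$, then $T_a^2y=aV(e)^2y$.*

### 3.2 Convergence Properties in the Linear Model

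Lemma 2 leads to a classification of all runs.

**Proposition 1.** *Consider a run of the linear model that does not reach $\theta^*$ in finitely many cycles. Let $S$ be the set of eigenvalues whose component in $e_k$ is nonzero for all $k$. Then*

$$\gamma_k\to\gamma_S,\qquad V(e_k)\to h_S(\gamma_S),\qquad \frac{\|e_{k+1}\|}{\|e_k\|}\to R_S(\gamma_S)\le\rho^*.$$

*For almost every $e_0$ the run is infinite and $S=\Sigma$.*

### 3.3 Convergence Properties for Nonlinear Mappings

We say that a property holds for *typical starts* if the starts where it fails lie in a set whose share of the volume of the ball $\|e_0\|<\delta$ tends to zero with $\delta$. The next proposition is our main result.

**Proposition 2.** *Let $M$ satisfy Assumption 1.*

1. *If $\rho^*<\rho<1$, there are $C,\delta>0$ such that $\|e_k\|\le C\rho^k\|e_0\|$ whenever $\|e_0\|<\delta$.*
2. *If $\rho^*<1$, then for typical starts $\gamma_k\to\gamma^*$ and $\|e_{k+1}\|/\|e_k\|\to\rho^*$.*
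3. *If $\rho^*>1$, there is a fixed neighborhood of $\theta^*$ that the run leaves for typical starts.*

Thus $\rho^*$ is both the worst-case rate and the typical rate. For TJEM with $\kappa>\lambda_{max}$, Equation (3) gives

$$\gamma^*=\min_i\frac{\lambda_{max}^2+\lambda_i^2}{\lambda_{max}+\lambda_i}<\lambda_{max},\qquad \rho^*=\lambda_{max}\frac{\lambda_{max}-\gamma^*}{1-\gamma^*}.\tag{5}$$

The ratio is therefore an inconsistent estimate of $\lambda_{max}$. If some eigenvalue is near $(\sqrt2-1)\lambda_{max}$, its limit is near $2(\sqrt2-1)\lambda_{max}\approx0.83\lambda_{max}$. This bias is exactly the one that makes the cycle optimal. The true $\lambda_{max}$ can be recovered from the two limits by solving the second equation in (5).

## 4 TJpEM: Sharp Bounds on the Learning Rate

Huang et al. (2007) found that a moderate learning rate helps TJpEM and a large one harms it. We can now locate the transitions exactly.

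### 4.1 Impact of Negative Eigenvalues

**Proposition 3.**

1. *$\rho^*<1$ if $2\mu^m+\mu<1$, and $\rho^*>1$ if $2\mu^m+\mu>1$. In particular, TJpEM without backtracking converges locally if $\eta(1-\lambda_{min})<3/2$ and is unstable if $\eta(1-\lambda_{min})>3/2$.*
2. *Assume Equation (1). If $\eta(1-\lambda_{min})<4/3$, then near $\theta^*$ every pEM step and every jump from $\theta_b$ to $\theta_d$ increases $L$, unless it starts at $\theta^*$. If $\eta(1-\lambda_{min})>4/3$, jumps that decrease $L$ occur arbitrarily close to $\theta^*$.*

Below $4/3$, rejection of likelihood-decreasing jumps is never triggered near the optimum, so Proposition 2 also describes the algorithm with this safeguard. The stability limit of pEM is $2$, and the jump lowers it to $3/2$.

### 4.2 Speedup over EM

Since a cycle costs $m$ evaluations of $M$, its asymptotic speedup over EM is $s=\log\rho^*/(m\log\lambda_{max})$.

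**Proposition 4.** *Suppose that $2\mu^m+\mu<1$. Let $\lambda_{max}\to1$ with the other eigenvalues fixed and with $\kappa>\nu_1$. Then*

$$s\to\frac\eta m\Big(m-1+\frac1\omega\Big),\qquad \omega=\max_{\nu\in\Sigma\setminus\{\nu_1\}}\frac{|\nu|^{m-1}(1-\nu)}{1+|\nu|^{m-1}}.$$

*For $m=2$ and $1\le\eta<3/2$, the least value of this limit over all spectra is*

$$\min\Big\{(2+\sqrt2)\,\eta,\ \frac{\eta^2}{2(\eta-1)}\Big\},$$

*where the second term is infinite at $\eta=1$. For $\eta=1$ and $m\to\infty$, the least value tends to $1+1/w\approx4.59$, where $we^w=1/e$.*

These least values are approached when the eigenvalues fill $[0,1)$ densely. On such problems TJEM is $2+\sqrt2\approx3.41$ times faster than EM. The best learning rate for TJpEM is $4-2\sqrt2\approx1.17$, with speedup $4$; the limiting cycle is then the classical Chebyshev iteration of degree two. TJpEM beats TJEM on these problems exactly when

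$$1<\eta<2+\sqrt2-\sqrt{2+2\sqrt2}\approx1.217.$$

## 5 TJ²aEM: Effect of Dynamic Learning Rates

A cycle of TJ²aEM takes two pEM steps with learning rate $\eta_k$, computes $\gamma$ as in Equation (2), and moves to

$$\theta_d=\theta_a+\frac{\theta_c-\theta_a}{1-\gamma^2}.$$

TJ²pEM is the case of constant $\eta_k$. In the linear model without clipping, the residual $r=(J-I)e$ obeys

$$r\mapsto r-\frac{\langle r,r\rangle}{\langle r,Br\rangle}Br,\qquad B=I-K^2.$$

This is a steepest descent step for $B$. Hence Akaike's theory applies to TJ²pEM, while TJ²aEM changes the matrix in every cycle.

### 5.1 Stability without Backtracking

Huang et al. (2007) rotate among 1.2, 1.4, 1.6 and 1.8 in their experiments. This whole range is safe, including the part beyond the limit $3/2$ of TJpEM.

**Proposition 5.** *Under Assumption 1 and with $0<\kappa<1$, there are $c<1$ and a neighborhood of $\theta^*$ in which every TJ²aEM cycle with $\eta\in[1,1.8]$ multiplies $\langle e,(I-J)e\rangle$ by at most $c$. Hence TJ²aEM converges locally for every schedule in this range.*

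### 5.2 Persistence of the Zigzag

Let $H\subset(0,2)$ be compact. We say that *no crossing occurs on $H$* if $J$ has eigenvalues $\lambda_s,\lambda_f$ with the following property. For every $\eta\in H$, the corresponding eigenvalues of $K$ satisfy $|\nu_f|<|\nu_s|$, and all others have moduli strictly in between. If $J$ is not a multiple of $I$, this holds whenever no $\eta\in H$ produces a negative eigenvalue. Let $p_k$ and $q_k$ be the shares of $\|r_k\|^2$ in the eigenspaces of $\lambda_s$ and $\lambda_f$.

**Proposition 6.** *Consider the linear model without clipping. Suppose that no crossing occurs on $H$ and that $p_0q_0>0$. For every sequence $\eta_k\in H$, even an adaptively chosen one, there is $p\in(0,1)$ such that*

$$(p_{2k},q_{2k})\to(p,1-p),\qquad(p_{2k+1},q_{2k+1})\to(1-p,p).$$

*Moreover, in every cycle $\nu_s^2-\gamma_k^2\ge p_0q_0(\nu_s^2-\nu_f^2)$.*

The slow component is multiplied by $(\nu_s^2-\gamma_k^2)/(1-\gamma_k^2)$ in each cycle. Therefore convergence is at best linear. The effective learning rate $1/(1-\gamma_k^2)$ never exceeds $1/(p_0q_0(\nu_s^2-\nu_f^2))$, however close $\lambda_{max}$ is to one.

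### 5.3 Acceleration at a Crossing

When two eigenvalues do cross, rotation can change the order of convergence.

**Proposition 7.** *Consider the linear model without clipping, with $n=3$, $\lambda_1>\lambda_2>\lambda_3$ and $\lambda_2+\lambda_3<1$. Let $\eta_0=2/(2-\lambda_2-\lambda_3)$. There are $\eta_-<\eta_0<\eta_+$, arbitrarily close to $\eta_0$, such that the periodic schedule $(\eta_+,\eta_0,\eta_-,\eta_0)$ gives $\|e_k\|=O(\exp(-ck^2))$ for some $c>0$ on a nonempty open cone of starts.*

From the same starts, each of the three learning rates used alone converges only linearly. This gives a strong form of the claim of Huang et al. (2007) that a mixture of learning rates can beat a fixed one. The schedule must be matched to the spectrum, however.

## 6 Examples

The numbers in this section come from the formulas above. We have not run experiments.

### 6.1 A Mixture of Two Gaussians

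Huang et al. (2007, Section 7.5) report the eigenvalues $0.7812$, $0.3089$ and $0.2569$ for a small mixture model. With $m=2$, Lemma 1 gives the following limits. Two EM steps contract by $0.610$.

| $\eta$ | $\nu_1$ | $\mu$ | $\gamma^*$ | $\rho^*$ |
|---|---|---|---|---|
| 1.0 | 0.781 | 0 | 0.647 | 0.296 |
| 1.2 | 0.737 | 0 | 0.631 | 0.213 |
| 1.4 | 0.694 | 0.040 | 0.653 | 0.081 |
| 1.6 | 0.650 | 0.189 | 0.461 | 0.228 |
| 1.9 | 0.584 | 0.412 | 0.412 | 0.577 |

At $\eta=1.9$ the ratio locks onto the modulus of the most negative eigenvalue, and $\mu>1/3$. This agrees with the failed jumps along that eigenvector that they observed. The comparison is only qualitative, because they do not specify their norm.

### 6.2 Impact of the Norm

Run TJEM with $\kappa=0.95$ and the Euclidean norm on the linear model with

$$J=\begin{pmatrix}0.5&1\\0&0.45\end{pmatrix}.$$

By the Cayley–Hamilton theorem, $P_\kappa(J)=-4.5I$. On the nonempty open cone where $\|Ju\|>0.95\|u\|$, every cycle therefore multiplies the error by $-4.5$.

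This $J$ is an EM Jacobian. Let $I_c$ be a positive definite matrix for which its eigenvectors are orthogonal. Take complete data $x\sim N(\theta,I_c^{-1})$, observed with independent Gaussian noise of covariance $(I_c(I-J))^{-1}-I_c^{-1}$. In the information norm, the same algorithm on the same problem converges with $\rho^*\approx0.023$.

## 7 Conclusions

The triple jump ratio converges to the best frozen ratio rather than to the largest eigenvalue. This determines the local rates of TJEM and TJpEM and their admissible learning rates. It also suggests measuring step lengths in the information norm. Double extrapolation is stable over the range used in practice. Its behavior for general spectra with crossings remains open, as do rates in norms that violate Assumption 1.

## References

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16.

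Bhatia, R. and Davis, C. (2000). A better bound on the variance. *American Mathematical Monthly*, 107:353–357.

Dai, Y.-H. and Yang, X. Q. (2006). A new gradient method with an optimal stepsize property. *Computational Optimization and Applications*, 33(1):73–88.

Dempster, A., Laird, N., and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38.

Forsythe, G. E. (1968). On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik*, 11:57–76.

Garner, C., Lerman, G., and Zhang, T. (2023). Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490.

He, Y. (2025). The worst-case root-convergence factor of GMRES(1). arXiv:2501.10248.

Huang, H.-S., Yang, B.-H., and Hsu, C.-N. (2007). TJ²aEM: Targeted aggressive extrapolation method for accelerating the EM algorithm. Technical Report TR-IIS-07-012, Academia Sinica.

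Krzysik, O. A., De Sterck, H., and Smith, A. (2023). Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems. arXiv:2312.04776.

Liu, K. (2026). Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818.

Lyusternik, L. A. (1947). A note on the numerical solution of boundary value problems for the Laplace equation and the calculation of eigenvalues by the method of nets (in Russian). *Trudy Mat. Inst. Steklov*, 20:49–64.

Orbach, O. and Crowe, C. M. (1971). Convergence promotion in the simulation of chemical processes with recycle: the dominant eigenvalue method. *Canadian Journal of Chemical Engineering*, 49:509–513.

Wang, Y., Ballotta, L., Carli, R., Cao, X., and Schenato, L. (2026). Pursuing optimal stepsize in adaptive gradient-based quadratic optimization. arXiv:2608.03546.

## 8 Notation

| Symbol | Meaning |
|---|---|
| $J,\lambda$ and $K,\nu$ | Jacobians and eigenvalues of EM and pEM |
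| $\Sigma$, $E$ | Nonzero eigenvalues and range of $K$ |
| $\mu$ | Modulus of the most negative eigenvalue of $K$, or zero |
| $m$, $\kappa$ | Evaluations per cycle and upper bound on the ratio |
| $\gamma^*$, $\rho^*$ | Best frozen ratio and its spectral radius |
| $\Phi$, $\Psi$ | Error mappings of a cycle for the linear model and for $M$ |
| $V$, $V^*$ | The quantity in Equation (4) and its upper bound $h_\Sigma(\gamma^*)$ |

## 9 Proofs

*Proof.* (Lemma 1)

The function $h_S^2$ is the maximum of the strictly convex functions $\nu^{2m-2}(\nu^2/g-2\nu+g)$, and it tends to infinity as $g\to0$. Hence $h_S$ has a unique minimizer $\gamma_S$, decreases before it, and increases after it.

The term of $\nu$ decreases for $g<|\nu|$ and increases for $g>|\nu|$. If $g<\mu_S$, the terms with $|\nu|\le g$ are strictly smaller than the term of $-\mu_S$. Thus $h_S$ decreases near such $g$, and $\gamma_S\ge\mu_S$.

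Now let $g>\mu_S$. The right derivatives of $|\nu-g|/\sqrt g$ and $|\nu-g|/(1-g)$ are both negative if $g<\nu$, and both positive otherwise. The same eigenvalues attain the maxima in $h_S(g)$ and $R_S(g)$. Therefore the right derivatives of $h_S$ and $R_S$ have the same nonzero sign, which proves the first statement.

Suppose that $\nu_1>\mu$. The fraction in Equation (3) is the point $g\in(\nu,\nu_1)$ where $|P_g(\nu)|$ overtakes $P_g(\nu_1)$. For $g\le\hat g$ we thus have $R(g)=P_g(\nu_1)$, which decreases. For $g>\hat g$, every $\nu>g$ satisfies $P_g(\nu)\le P_g(\nu_1)<R(g)$. The maximum is then attained only by eigenvalues below $g$, so $R$ increases. □

*Proof.* (Lemma 2)

Since $u=K^{m-1}y$, we have $T_gy=(K-gI)u$ and

$$\|T_gy\|^2/g=\|Ku\|^2/g-2\langle u,Ku\rangle+g\|u\|^2.$$

This is strictly convex in $g$, with unconstrained minimizer $\|Ku\|/\|u\|$. The first statement follows.

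Expanding the inner products gives

$$\langle T_by,T_ay\rangle-\frac{a+b}{2a}\|T_ay\|^2=\frac{a-b}{2a}\big(\|Ku\|^2-a^2\|u\|^2\big).$$

The right side is zero if $a$ is not clipped. Otherwise $a=\kappa\ge b$, and both factors are nonnegative. Since $T_b$ is self-adjoint,

$$\|y\|\,\|T_bT_ay\|\ \ge\ \langle T_by,T_ay\rangle\ \ge\ \frac{a+b}{2a}\|T_ay\|^2.$$

The vector $y$ that belongs to $\Phi(e)$ is $T_ay/(1-a)\neq0$. Dividing by $\sqrt b\,\|y\|\,\|T_ay\|$ gives the stated inequality.

If $V(\Phi(e))=V(e)$, then $a=b$ and the Cauchy–Schwarz inequality is tight. Hence $y$ is an eigenvector of $T_a^2$, with eigenvalue $\|T_ay\|^2/\|y\|^2=aV(e)^2$. □

*Proof.* (Proposition 1)

Taking $g=\gamma^*$ in Equation (4) shows that $V\le V^*:=h_\Sigma(\gamma^*)$. By Lemma 2, for $k\ge1$ the values $V(e_k)$ increase to a limit $V_\infty>0$, and $\gamma_{k+1}/\gamma_k\to1$.

Let $z$ be a limit point of $e_k/\|e_k\|$, let $a=\gamma(z)$, and let $Z$ be the set of eigenvalues on which $z$ has a nonzero component. A component that vanishes stays zero, so $Z\subseteq S$. By continuity $V(z)=V_\infty>0$. Hence $\Phi(z)\ne0$, and $V(\Phi(z))=V_\infty$ as well. The equality case of Lemma 2 gives

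$$|\nu|^{m-1}|\nu-a|=\sqrt a\,V_\infty\qquad\text{for all }\nu\in Z.\tag{6}$$

Thus $h_Z(a)=V_\infty$, while Equation (4) gives $h_Z(g)\ge V(z)=V_\infty$ for all $g$. It follows that $a=\gamma_Z$. The sequence $\gamma_k$ therefore has finitely many limit points. Its increments tend to zero, so it converges to $a$.

For $\nu\in S$, cycle $k$ multiplies the length of the $\nu$-component of $y_k/\|y_k\|$ by

$$\frac{|\nu|^{m-1}|\nu-\gamma_k|}{\sqrt{\gamma_k}\,V(e_k)}.$$

This component is nonzero and bounded, so the limit of the factor is at most one. Therefore

$$h_S(a)\le V_\infty=\min h_Z\le\min h_S,$$

which gives $a=\gamma_S$ and $V_\infty=h_S(\gamma_S)$.

By Equation (6), every limit point $z$ satisfies $\|\Phi(z)\|=R_S(\gamma_S)$, which proves the rate. Since $\gamma^*\in[\mu_S,\kappa]$, Lemma 1 gives $R_S(\gamma_S)\le R_S(\gamma^*)\le\rho^*$.

It remains to prove the last statement. The $\nu$-component is destroyed only if $\gamma_k=\nu$. Because $\kappa\notin\Sigma$, this requires $\|Ku\|=\nu\|u\|$. Since $\Sigma$ contains two moduli, each set $\{\|Ku\|=c\|u\|\}$ is a proper quadric. It is null both in $\mathbb R^n$ and in $E$. It therefore suffices to show that preimages of null subsets of $E$ under $\Phi$ are null, both in $\mathbb R^n$ and in $E$.

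Where the ratio exceeds $\kappa$, $\Phi$ is the linear mapping $P_\kappa(K)$, which is invertible on $E$. The unclipped mapping is real analytic on the connected set $\mathbb R^n\setminus\ker K$. We compute its Jacobian determinant along $E$ at a point of $E$.

Use coordinates $x_i$ in an orthonormal eigenbasis of $E$, and put $w_i=u_i^2/\|u\|^2$. Then $x_i\,\partial\gamma/\partial x_i=w_i(\nu_i^2-\gamma^2)/\gamma$. The Jacobian is a diagonal matrix plus a matrix of rank one, and its determinant is

$$\prod_iP_\gamma(\nu_i)\Big[1+\sum_i\Big(\frac1{1-\gamma}-\frac1{\nu_i-\gamma}\Big)\frac{w_i(\nu_i^2-\gamma^2)}{\gamma}\Big]=-\frac{\sum_iw_i\nu_i}{\gamma}\prod_iP_\gamma(\nu_i).$$

This is not identically zero. By analyticity, the determinant along $E$ is nonzero almost everywhere in $E$ and in $\mathbb R^n$. Off a closed null set, $\Phi$ is thus a submersion into $E$, so preimages of null sets are null. □

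*Proof.* (Proposition 2)

Let $\Psi$ be the error mapping of a cycle for $M$. With a frozen ratio $g$, the new error is $P_g(K)e+o(\|e\|)$, uniformly in $g\in[0,\kappa]$. Suppose that $e\to0$ and $e/\|e\|\to z$. If $Kz\ne0$, the computed ratio tends to $\gamma(z)$. If $Kz=0$, then $P_g(K)z=0$ for every $g$. In both cases $\Psi(e)=\Phi(e)+o(\|e\|)$.

The same two cases show that $\Phi$ is continuous. It is also homogeneous, so for every fixed $\ell$,

$$\Psi^\ell(e)=\Phi^\ell(e)+o(\|e\|).\tag{7}$$

*Part 1.* By Proposition 1, each unit vector $z$ has an $\ell\ge1$ with $\|\Phi^\ell(z)\|<\rho^\ell$. This inequality holds on a compact neighborhood of $z$, and finitely many such neighborhoods cover the sphere. By Equation (7), every small $e$ satisfies $\|\Psi^\ell(e)\|\le\rho^\ell\|e\|$ for some $\ell$ in a fixed finite set. Concatenating these blocks, and using $\Psi(e)=O(\|e\|)$ within them, proves Part 1.

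*Attracting directions.* Let $A$ be the compact set of unit vectors $z\in E$ with $V(z)=V^*$. For such $z$, the value $g=\gamma^*$ attains the minimum in Equation (4), and $\|T_{\gamma^*}y\|=\|T_{\gamma^*}\|\,\|y\|$. Hence $\gamma(z)=\gamma^*$ and $\|\Phi(z)\|=\rho^*$.

Let $G$ be the cone of starts whose linear runs are infinite and have $V(e_k)\to V^*$. It contains $A$ and has full measure. By Proposition 1, the limit of $V$ takes only finitely many values. Hence there is $0<V'<V^*$ such that $e\in G$ exactly when $V(\Phi^k(e))>V'$ for some $k\ge1$. Thus $G$ is open.

Put $F_k=\Phi^k/\|\Phi^k\|$. By Dini's theorem, $V\circ F_k\to V^*$ uniformly on compact subsets of $G$. Consequently $\operatorname{dist}(F_k,A)\to0$ uniformly on such sets.

Fix a compact neighborhood $N\subset G$ of $A$ in the unit sphere. Choose $\ell$ so that $F_\ell(N)$ lies in the interior of $N$. By Equation (7), there is $\delta_0>0$ such that, if $0<\|e\|<\delta_0$ and $e$ has direction in $N$, then $\Psi^\ell(e)$ is nonzero and has direction in $N$.

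In the same way, for any compact set of directions in $G$, all sufficiently small starts with these directions reach a direction in $N$ after a fixed number of cycles. Such compact sets cover all but an arbitrarily small share of the sphere. It therefore suffices to treat small starts with direction in $N$.

*Part 2.* By Part 1 the run stays within $\delta_0$ and tends to zero. Hence $e_{i\ell}$ has direction in $N$ for all $i$. Fix $j$, and write each large $k$ as $i\ell+t$ with $j\le t<j+\ell$. Equation (7) gives

$$\limsup_{k\to\infty}\operatorname{dist}(e_k/\|e_k\|,A)\le\sup_{t\ge j}\ \sup_{z\in N}\operatorname{dist}(F_t(z),A).$$

The right side tends to zero as $j\to\infty$. The directions thus approach $A$, which gives both limits.

*Part 3.* The ratios $\|\Phi^{k+1}\|/\|\Phi^k\|$ tend to $\rho^*>1$ uniformly on $N$. We may therefore choose $\ell$ so that also $\|\Phi^\ell\|\ge3$ on $N$. For small $\delta_0$, the error then at least doubles every $\ell$ cycles until it leaves the ball of radius $\delta_0$. □

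*Proof.* (Proposition 3)

*Part 1.* For $g\ge\mu$ we have $R(g)\ge|P_g(-\mu)|\ge2\mu^m/(1-\mu)$. At $g=\mu$, eigenvalues with $|\nu|\le\mu$ contribute at most this value, and those with $\nu>\mu$ contribute less than one. This proves the criterion. For $m=2$ its threshold is $\mu=1/2$, and Proposition 2 applies.

*Part 2.* Put $v=(K-I)(\theta_b-\theta^*)$. Then $\theta_d-\theta_b=v/(1-\gamma)+o(\|v\|)$, and Equation (1) gives

$$L(\theta_d)-L(\theta_b)=\frac{\|v\|^2\,(Q+o(1))}{2\eta(1-\gamma)^2},\qquad Q=1-2\gamma+\frac{\langle v,Kv\rangle}{\|v\|^2}.$$

Let $\mu<1/3$. If $\gamma\le1/3$, then $Q\ge1/3-\mu>0$. This covers pEM steps, which correspond to $\gamma=0$.

If $\gamma>1/3$, let $u$ be the unit vector along $(K-I)(\theta_a-\theta^*)$ and let $t=\|Ku\|$. Then $\gamma\le t+o(1)$, and the direction of $v$ is within $o(1)$ of that of $Ku$. Hence $Q\ge Q_0(u)-o(1)$, where

$$Q_0(u)=1-2t+\langle u,K^3u\rangle/t^2.$$

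By compactness it suffices to prove $Q_0>0$ for $t\ge1/4$. There are three cases.

1. If $t\le1/3$, then $Q_0\ge1/3-\mu>0$.
2. If $1/3<t\le2/3$, the inequality $(\nu+\frac13)(\nu-\frac23)^2\ge0$ gives $\langle u,K^3u\rangle\ge t^2-\frac4{27}$. Hence $Q_0\ge2t^{-2}\big(t^2(1-t)-\frac2{27}\big)>0$.
3. If $t>2/3$, the inequality $(2\nu+t)(\nu-t)^2\ge0$ gives $\langle u,K^3u\rangle\ge t^3$. Hence $Q_0\ge1-t>0$.

If $\mu>1/3$, let the start tend to $\theta^*$ along an eigenvector of $-\mu$. Then $\gamma\to\mu$ and $Q\to1-3\mu<0$. □

*Proof.* (Proposition 4)

Write $\omega(\nu)$ for the fraction that defines $\omega$. By Equation (3), $\hat g\to1-\omega$. If $\nu>\mu$, then $\omega(\nu)<1-\nu<1-\mu$. If $|\nu|\le\mu$, then $\omega(\nu)\le\omega(-\mu)$, and $\omega(-\mu)<1-\mu$ is equivalent to $2\mu^m+\mu<1$. Hence eventually $\gamma^*=\hat g$ and

$$\rho^*=\nu_1^{m-1}\Big(1-\frac{1-\nu_1}{1-\hat g}\Big).$$

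Taking logarithms and using $1-\nu_1=\eta(1-\lambda_{max})$ gives the limit.

For $m=2$, we have $\omega(\nu)=|\nu|\le\eta-1$ when $\nu<0$, with equality for $\lambda=0$. On $(0,1)$ the maximum of $\omega(\nu)$ is $3-2\sqrt2$, attained at $\nu=\sqrt2-1$. Substitution gives the stated least value.

For $\eta=1$, put $\nu=1-x/(m-1)$. Then $(m-1)\omega(\nu)$ is at most $x/(1+e^x)$ and converges to it pointwise. Its maximum therefore converges to $\max_{x>0}x/(1+e^x)=w$. □

*Proof.* (Proposition 5)

A cycle equals that of the linear model up to $o(\|e\|)$, uniformly in $\eta$. By compactness it suffices to prove a strict decrease in the linear model.

Let $\mathbb E$ denote the average over eigenvalues, weighted by their shares of $\|r\|^2$. Put

$$t=1+\nu\in[0.2,2),\qquad b=1-\nu^2=t(2-t),\qquad x=\mathbb Et,\qquad\beta=1-\gamma^2\ge\mathbb Eb.$$

Each component is multiplied by $1-b/\beta$. Hence $\langle e,(I-J)e\rangle$ decreases by

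$$\eta\|r\|^2\beta^{-2}\,\mathbb E[t(2\beta-b)]\ \ge\ \eta\|r\|^2\beta^{-2}\,\mathbb E[b(2x-t)].$$

It suffices to find a constant $\alpha$ such that

$$b(2x-t)+\alpha(t-x)>0\qquad\text{for all }t\in[0.2,2).$$

If $x\ge1$, take $\alpha=0$. Otherwise take $\alpha=1$ for $x\le0.45$ and $\alpha=0.72$ for $x>0.45$. We check three ranges.

1. For $t<x$, we have $b\ge0.36$ and $0.36(2x-t)>\alpha(x-t)$.
2. For $x\le t\le2x$, both terms are nonnegative and one is positive.
3. For $t>2x$, we have $b\le1$ and $(t-2x)/(t-x)<1$. When $x>0.45$, this fraction is below $1.1/1.55<0.72$.

The required inequality holds in each range. □

*Proof.* (Proposition 6)

Use the same weighted average, and put $X=\nu^2$, so that $\mathbb EX=\gamma^2$. Let $\Delta=\nu_s^2-\nu_f^2$ and $\sigma=1-p-q$. A cycle multiplies the share of $\nu$ by $(\nu^2-\gamma^2)^2/\operatorname{Var}X$, and $pq\Delta^2\le\operatorname{Var}X\le1$.

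The identity behind the inequality of Bhatia and Davis (2000) gives

$$(\nu_s^2-\gamma^2)(\gamma^2-\nu_f^2)-\operatorname{Var}X=\mathbb E[(\nu_s^2-X)(X-\nu_f^2)]\ge c\sigma,$$

where $c>0$ is uniform on $H$. Whichever learning rate is used, it follows that

$$p_{k+1}q_{k+1}\ge p_kq_k(1+c\sigma_k)^2.$$

Hence $p_kq_k\ge p_0q_0$ and $\sum_k\sigma_k<\infty$. In particular, $\nu_s^2-\gamma_k^2\ge q_k\Delta\ge p_0q_0\Delta$.

Furthermore, $\nu_s^2-\gamma^2=q\Delta+O(\sigma)$ and $\operatorname{Var}X=pq\Delta^2+O(\sigma)$, where $pq\Delta^2$ is bounded away from zero. Thus $p_{k+1}=q_k+O(\sigma_k)$, and likewise $q_{k+1}=p_k+O(\sigma_k)$. Summability of $\sigma_k$ gives the two limits, and $p(1-p)\ge p_0q_0>0$. □

*Proof.* (Proposition 7)

At $\eta_0$ we have $\nu_1>\nu_2=-\nu_3>0$. For $i=2,3$ and $\eta$ near $\eta_0$, put

$$d_i=\nu_1^2-\nu_i^2=\eta(\lambda_1-\lambda_i)\big(2-\eta(2-\lambda_1-\lambda_i)\big)>0.$$

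The quotient $d_2/d_3$ is strictly increasing in $\eta$ and equals one at $\eta_0$. Choose $\eta_\pm$ so that its values there are reciprocal.

In an orthonormal eigenbasis let $x=(x_2,x_3)=(r_2,r_3)/r_1$ and $D=\operatorname{diag}(d_2,d_3)$. Then $\nu_1^2-\gamma^2=\langle x,Dx\rangle/(1+\|x\|^2)$, and a cycle acts by

$$x\mapsto x-\frac{1+\|x\|^2}{\langle x,Dx\rangle}Dx.$$

At $\eta_0$ this is the involution $x\mapsto-x/\|x\|^2$. For small $x\ne0$, a cycle with $\eta_\pm$ followed by one with $\eta_0$ therefore sends $x$ to

$$\frac{\langle x,Dx\rangle}{\|Dx\|^2}Dx,$$

up to a factor $1+O(\|x\|^2)$ in each coordinate. This is the orthogonal projection of $x$ onto the line through $Dx$.

By the choice of $\eta_\pm$, a full period multiplies the slope $x_2/x_3$ by $1+O(\|x\|^2)$. While the slope lies in $[1/2,2]$, the angle between $x$ and $Dx$ is bounded away from zero. For small $x$, a period then multiplies $\|x\|$ by at most some $\tau<1$.

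Start with a slope in $(2/3,3/2)$ and with $\|x\|$ small. The relative changes in slope are bounded by a geometric series with a small sum. By induction the slope stays in $[1/2,2]$, and $\|x\|=O(\tau^j)$ after $j$ periods.

Every cycle multiplies $r_1$ by $(\nu_1^2-\gamma^2)/(1-\gamma^2)\in(0,1)$. In the first cycle of period $j$ this factor is $O(\tau^{2j})$. Hence $\|e_{4j}\|=O(C^j\tau^{j(j-1)})$ for some $C$. The cycles within a period enlarge the error by at most a bounded factor, because $1-\gamma^2\ge1-\nu_1^2$. The stated bound follows. □
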